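# Tiered Mask Encoding: Worst-Case Limits of Few-Precision Feature Map Compression in Split Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far mask-encoded sparsification (MS) can be improved by better quantization levels, more outlier precisions, and nested block scales. We model such a method as a lookup format with $t$ alphabets, where MS has $t=2$. For non-negative feature maps of dimension $d$ and a hard budget of $R\le 2\log_2\ln d$ bits per entry, we find the best worst-case relative squared error to within $O(2^{-R/4})$, uniformly in $d$ and $t$. The answer is a staircase. With two alphabets, a fixed error $\varepsilon<1/2$ costs $\log_2\ln\ln\ln d+c(\varepsilon)+o(1)$ bits per entry, and two more logarithms appear each time $\varepsilon$ passes $1/2,2/3,3/4,\dots$. For fixed $R>0$ and $t\ge2$, the best format retains a fraction $(2(t-1)+o(1))/\log^*d$ of the energy in the worst case. Hence no format with boundedly many alphabets has a nontrivial dimension-free guarantee at a constant rate. We also give exact results in finite dimension. With a 2-bit mask and the top 1% of values kept exactly, MS has worst-case error $11/12$. The best levels proportional to the smallest top value lower this to about $0.213$ with no extra bits.

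## 1 Introduction

In split learning (SL), a client evaluates the first layers of a network and uploads the resulting feature map to a server [2]. The upload is repeated at every iteration, so it is usually compressed. Zhou, Qu, Lyu, Cai and Ye [1] give a convergence bound for SL that depends on the compressor only through the norm of its error. To reduce that error, they propose mask-encoded sparsification. MS sends the $k$ largest entries at high precision and describes the other entries by a narrow mask.

MS belongs to a large family of designs. A single low precision handles outliers badly, so one adds a second precision for them, or a scale for each block, or a second layer of scales, or all three [4–6]. Each addition can reduce the error. It is natural to ask how much each one can gain, and whether finitely many of them remove the effect of outliers.

The known lower bounds for general compressors do not answer this question. For signed vectors they give relative squared error $4^{-R}$ at $R$ bits per entry, whatever the dimension [7, 8]. Variable-length codes and random rotations do achieve dimension-free error [9–11]. Any further obstruction must come from the format.

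We identify this obstruction. Normalize the mean squared entry to one. A field of $W$ bits distinguishes about $2^W$ orders of magnitude. At a constant rate it can be given to only about a $1/W$ fraction of the entries, which in the worst case means those whose square exceeds $W$. One precision therefore covers squared magnitudes from roughly $W$ to $\exp(2^W)$, and about $\frac12\log^*d$ such bands are needed to reach $d$. We show that each extra precision or layer of scales can protect one band and no more.

Our contributions are the following.

- **A lower bound for all lookup formats** (Theorem 3). It allows randomization and gives the encoder data-dependent tables and outlier positions for free. It requires a hard bit budget and nested blocks chosen independently of the data.
- **A matching extension of MS** (Theorem 4). This yields the optimal rate up to $o(1)$ bits for every fixed $t$ and every fixed error outside a discrete set (Corollary 5). At constant rates, $\Theta(\log^*d)$ alphabets are necessary and sufficient for a nontrivial guarantee (Theorem 6).
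- **The exact worst-case error of MS** when top values are kept exactly, and the best mask levels among fixed multiples of the smallest top value (Theorem 7).

All results concern worst-case non-negative inputs. The dependence on $d$ in the first two is very slow and is not a numerical prediction for current networks. The third applies directly to the parameters used in [1].

## 2 Related Work

### 2.1 Split Learning

Zheng et al. [3] compress feature maps by randomized Top-$k$ sparsification. The closest work to ours is [1], which compares upper bounds on the errors of MS, Top-$k$ sparsification and quantization. It gives no lower bound. Our construction keeps its device of reserving one mask symbol to point into a separate data vector.

### 2.2 Communication Compression

**Fixed-width techniques.** Logarithmic quantization is classical [15]. Natural dithering [12] and NUQSGD [13] use geometrically spaced levels, of which $O(\log d)$ suffice for bounded relative variance. Thus the order $\log\log d$ for one alphabet is familiar, and we do not claim it as new. Block scales [6], quantized scales [5], and their combination with outliers [4] are common in model compression. We know of no earlier matching bounds for this family.

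**Variable-length and rotation techniques.** Entropy coding [9, 10] and random rotation [11] avoid the dependence on dimension. TORQUE [18] optimizes which entries to retain before and after a rotation. RATQ [14] rotates the input and selects a quantization range from a sequence that grows by tetration. RATQ and Elias's recursive codes [16] are precedents for the tower-like thresholds in our upper bound. Baer [17] constructs optimal lossless prefix codes with restricted sets of lengths for a given distribution.

## 3 Feature Map Compression

This section defines the formats under study and gives a lower bound on their error.

### 3.1 Problem Formulation

Let $x\in\mathbb R_+^d$ be a feature map, such as the output of a ReLU layer. A *layout* is a sequence of partitions $\Pi_0,\dots,\Pi_s$ of the coordinates, called layers, each refining the next. Layer $0$ consists of singletons. For $\ell\ge1$, the groups of layer $\ell$ have sizes in $[g_\ell,2g_\ell]$ for some $g_\ell\ge1$. The layout may be random but is independent of $x$.

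After seeing $x$, a *lookup format with $t$ alphabets* makes three choices, possibly at random.

1. It chooses at most $t$ disjoint finite alphabets and assigns each to one layer, with at least one per layer. The *width* of an alphabet $A$ is $\log_2|A|$.
2. It gives each group a symbol from an alphabet of that group's layer.
3. It chooses an arbitrary real-valued table $T$. The reconstruction is $\hat x_i=T(c_0,\dots,c_s)$, where $c_\ell$ is the symbol of the group in layer $\ell$ that contains $i$.

Each symbol costs the width of its alphabet. The format has *rate* $R$ if the total cost never exceeds $Rd$. There is no charge for the table, the alphabets, or the information about which alphabet each group uses. Examples follow.

| Method | $t$ |
|---|---|
| Fixed-width uniform, logarithmic or clustering quantization | 1 |
| Top-$k$ or randomized Top-$k$, with a mask or with key–value pairs | 2 |
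| MS | 2 |
| Quantization with one scale per block | 2 |
| Two nested layers of scales | 3 |
| Two nested layers of scales, with outliers | 4 |
| An entrywise prefix code | number of codeword lengths |

Methods that apply an inverse rotation after the lookup are outside the model.

Let $D_t(d,R)$ be the infimum of all $D$ for which some format with $t$ alphabets and rate $R$ satisfies
$$
\mathbb E\|\hat x-x\|^2\le D\|x\|^2\qquad\text{for all }x\in\mathbb R_+^d .
$$
The zero output gives $D_t\le1$. We call $1-D_t$ the retained fraction of the energy.

Define
$$
L_1=\ln d,\qquad L_{j+1}=\ln\ln L_j ,
$$
as long as $L_j>1$. Thus $L_j$ is the $(2j-1)$-fold logarithm of $d$. Write $\log^*d$ for the number of natural logarithms needed to bring $d$ to at most $1$. Finally, put
$$
\psi(z)=1-\frac{\tanh z}{z}.
$$
This function increases from $0$ to $1$ on $(0,\infty)$ and satisfies
$$
1-1/z\le\psi(z)\le z^2/3,\qquad |\psi(z)-\psi(z')|\le|\ln(z/z')|. \tag{1}
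$$
The last inequality holds because $z\psi'(z)=\tanh(z)/z-\operatorname{sech}^2z\in[0,1]$. Constants in $O(\cdot)$ are absolute unless a dependence is indicated.

### 3.2 Lower Bound Analysis

We first consider energy spread uniformly over a range of logarithmic magnitudes. For a finite set $C\subset\mathbb R$, let
$$
\varphi_C(s)=\min_{c\in C\cup\{0\}}(1-ce^{-s})^2 .
$$
This is the relative squared error of rounding $e^s$ to $C\cup\{0\}$.

**Lemma 1 (Error on One Band).** *The function $\varphi_C$ takes values in $[0,1]$ and is $4$-Lipschitz. If $M,\Lambda>0$ and $|C|\le M$, then*
$$
\frac1\Lambda\int_0^\Lambda\varphi_C(s)\,ds\ge\psi\!\left(\frac{\Lambda}{2M}\right).
$$

*Proof.* Wherever $(1-ce^{-s})^2<1$, the number $r=ce^{-s}$ lies in $(0,2)$, and the derivative $2r(1-r)$ has absolute value at most $4$. Taking minima proves the first statement.

Minimizing a quadratic gives, for every $\alpha$ and $w>0$,
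$$
\min_c\int_\alpha^{\alpha+w}(1-ce^{-s})^2ds=w-2\tanh\frac w2,
\quad\text{attained at } c=\frac{2e^\alpha}{1+e^{-w}} . \tag{2}
$$
Partition $[0,\Lambda]$ into intervals according to the point of $C\cup\{0\}$ nearest to $e^s$. On the interval belonging to $0$, we have $\varphi_C=1$. If the others have lengths $w_i$, then (2) and concavity give
$$
\int_0^\Lambda\varphi_C\ge\Lambda-\sum_i2\tanh\frac{w_i}2\ge\Lambda-2M\tanh\frac{\Lambda}{2M}. \qquad\square
$$

Next, suppose that the energy is divided among $m$ bands. The mask has relative error $u$ on the lowest band and does not reach the others. Each of the remaining $t-1$ alphabets can remove the error of one band. For $u\in[0,1]$ and $m\ge t$, define
$$
V_{m,t}(u)=\max\left\{\frac{m-t}{m-1},\ \frac{(m-t+1)u}{1+(m-1)u}\right\}, \tag{3}
$$
reading the first term as $0$ when $m=1$. For $m<t$, set $V_{m,t}=0$.

**Lemma 2 (Worst Allocation of Energy).** *For a probability vector $a\in\mathbb R^m$, delete the $\min(t-1,m)$ largest terms of*
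$$
(a_1,\dots,a_{m-1},ua_m)
$$
*and sum the rest. The maximum of this sum over $a$ is $V_{m,t}(u)$. Moreover, $V_{m,t}(u)\le1-(t-1)/m$ when $m\ge t$.*

*Proof.* The cases $m<t$ and $m=1$ are immediate. Otherwise the sum is a minimum of linear functions of $a$, so it is concave. It is also symmetric in $a_1,\dots,a_{m-1}$, so we may take these coordinates equal.

The sum is then piecewise linear in $a_m$, with its only possible breakpoint at $1/(1+(m-1)u)$. Its values at $0$ and at this breakpoint are the two terms of (3). Its value at $1$ is $0$ if $t\ge2$ and $u$ if $t=1$, and so does not exceed the first term. Both terms are at most $(m-t+1)/m$. $\square$

No lookup format can do substantially better than this allocation suggests.

**Theorem 3 (Lower Bound for Lookup Formats).** *If $L_m\ge\max\{64,t,R\}$, then*
$$
D_t(d,R)\ge V_{m,t}\!\left(\psi\!\left(\frac{L_m}{2^{R+2}}\right)\right)-O(L_m^{-1/2}).
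$$

*Proof.* See Appendix A. The hard feature map has independent, identically distributed entries, and its law does not depend on the format. $\square$

**Remark 1.** For deterministic formats, this error can appear in full as a training error. Take a frozen client, one sample with feature map $x$, and server loss $\frac12\|\theta-x\|^2$. Gradient descent with compressed features and a fixed step size in $(0,1]$ converges to $\theta=\hat x$. The true squared gradient norm there is $\|\hat x-x\|^2$.

## 4 Tiered Mask Encoding

This section attains the lower bound with an extension of MS that uses no blocks.

### 4.1 Algorithm Details

Assume that $R$ exceeds a sufficiently large absolute constant and that $R\le2\log_2\ln d$. Let $m$ be the last index with $L_m\ge2^{R/2}$, and set
$$
\delta=2^{-R/4},\qquad \theta_j=e^{L_j}/\delta,\qquad z=L_m/2^{R+2},\qquad N=\lfloor2^{R-7\delta}\rfloor-2 .
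$$
The mask has $N$ level symbols, a zero symbol and an escape symbol. The zero feature map is sent as an all-zero mask.

**Algorithm 1: Encoding a nonzero feature map**

1. Rescale $x$ so that $\|x\|^2=d$. For $1\le j\le m$, form the band $B_j=\{i:\theta_{j+1}<x_i^2\le\theta_j\}$.
2. Put $a_j=d^{-1}\sum_{i\in B_j}x_i^2$ for $j<m$, and $a_m=1-\sum_{j<m}a_j$. Select the $\min(t-1,m)$ bands with the largest values in $(a_1,\dots,a_{m-1},\psi(z)a_m)$.
3. Give each entry of a selected band $B_j$ the escape symbol. In coordinate order, append its record to the data vector. The record consists of $m-j+1$ in unary and a $\lceil2\log_2L_j\rceil$-bit index. The index rounds $\ln x_i$ down on a uniform grid over the band.
4. Put $\theta=\theta_{m+1}$ if band $m$ is selected, and $\theta=\theta_m$ otherwise. Let $w=\ln(\theta/\delta)/(2(N-1))$, and draw $U$ uniformly from $[0,w)$.
5. Form $N$ consecutive cells of length $w$, starting at $\frac12\ln\delta-U$. If $\delta<x_i^2\le\theta$, record in the mask the cell containing $\ln x_i$.
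6. Give every remaining entry the zero symbol.

The decoder reads a record from the data vector at each escape symbol. It decodes a cell $[\alpha,\alpha+w)$ as $2e^\alpha/(1+e^{-w})$, and finally undoes the scaling.

This is a lookup format with at most $t$ alphabets: one for the zero and level symbols, and one for each selected band. Its table is specified by the three real numbers $\|x\|$, $U$ and $w$.

### 4.2 Error Analysis

**Theorem 4 (Minimax Error).** *Let $t\ge1$ and $0<R\le2\log_2\ln d$. Let $m$ be the last index with $L_m\ge2^{R/2}$. Then*
$$
D_t(d,R)=V_{m,t}\!\left(\psi\!\left(\frac{L_m}{2^{R+2}}\right)\right)+O(2^{-R/4}).
$$
*For $R$ above an absolute constant, Algorithm 1 attains this error. Apart from its three table parameters, its whole message, including all position information, has at most $Rd$ bits.*

*Proof.* Both $D_t$ and $V_{m,t}$ lie in $[0,1]$, so we may assume that $R$ is large.

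*Message length.* Since $\theta_{j+1}=(\ln L_j)/\delta$, we have
$$
|B_j|\le\frac{a_j\delta d}{\ln L_j}.
$$
Also $m-j+1\le\ln L_j$, because $\ln L_m\ge1$ and $\ln L_j\ge1+\ln L_{j+1}$ for $j<m$. A record from band $j$ therefore has at most $5\ln L_j$ bits, and the data vector has at most $5\delta d$ bits.

Pack the mask symbols in batches of $\lceil1/\delta\rceil$, losing at most one bit per batch. As $\delta d\ge1$, the mask takes at most $(R-7\delta)d+2\delta d$ bits. The total is at most $Rd$. This also bounds the cost defined in Section 3.1.

*Upper bound.* Every entry satisfies $x_i^2\le d\le\theta_1$. There are four contributions to the relative error.

- Entries with $x_i^2\le\delta$ contribute at most $\delta$.
- A selected band has grid step at most $1/(2L_j)$. Its entries have relative squared error at most $L_j^{-2}\le\delta$.
- An unselected band $j<m$ contributes $a_j$.
- For an entry coded in step 5, $\ln x_i$ is uniformly placed within its cell. By (2), its expected relative squared error is exactly $\psi(w/2)$.

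We have $N-1=2^R(1-O(\delta))$. If band $m$ is selected, then $L_{m+1}<2^{R/2}$ gives $w=O(2^{-R/2})$, so $\psi(w/2)=O(\delta)$. Otherwise
$$
\frac w2=\frac{L_m+2\ln(1/\delta)}{4(N-1)}=z(1+O(\delta)),
$$
and (1) bounds the contribution of step 5 by $\psi(z)a_m+O(\delta)$.

The total is thus at most the sum of the unselected terms in step 2, plus $O(\delta)$. Lemma 2 gives the upper bound.

*Lower bound.* If $m<t$, there is nothing to prove. If $t\le L_m$, apply Theorem 3.

In the remaining case, $L_m<t\le m$. Put $k=\lceil\sqrt t\rceil$ and $m'=m-k$. Then $L_{m'}\ge4^kL_m\ge\max\{64,t,R\}$, and Theorem 3 at index $m'$ gives
$$
D_t\ge1-\frac{t-1}{m-k-1}-O(t^{-1/2})\ge1-\frac{t-1}{m}-O(t^{-1/2}).
$$
The first inequality is trivial if $m'<t$. For the second, the two fractions differ by at most $(k+1)/(t-k-1)$. Lemma 2 and $t^{-1/2}\le\delta$ finish the proof. $\square$

**Corollary 5 (Optimal Rate at a Given Error).** *Fix $t\ge1$ and $\varepsilon\in(0,1)$ such that $(t-1)/(1-\varepsilon)$ is not a positive integer. Define $m$ and $z$ by*
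$$
m=\left\lfloor\frac{t-1}{1-\varepsilon}\right\rfloor+1,\qquad
\psi(z)=\frac{\varepsilon}{m-t+1-(m-1)\varepsilon}.
$$
*As $d\to\infty$,*
$$
\inf\{R:D_t(d,R)\le\varepsilon\}=\log_2L_m-\log_2(4z)+o(1).
$$

*Proof.* The choice of $m$ puts $\varepsilon$ strictly between the first term of (3) and $(m-t+1)/m$. Hence $z$ exists, $V_{m,t}(\psi(z))=\varepsilon$, and $V_{m,t}\circ\psi$ is strictly increasing near $z$.

For fixed $\eta$, take $R=\log_2(L_m/4z)+\eta$. For large $d$, the index in Theorem 4 is this $m$, so $D_t(d,R)\to V_{m,t}(\psi(2^{-\eta}z))$. The limit is below $\varepsilon$ for $\eta>0$ and above it for $\eta<0$. Since $D_t$ is nonincreasing in $R$, the claim follows. $\square$

For $\varepsilon<1/t$, the optimal rate is a $2t$-fold logarithm of $d$. For $t\ge2$, the number of logarithms rises by two at each threshold $\varepsilon=1-(t-1)/j$, where $j=t,t+1,\dots$. The next theorem treats rates that do not grow at all.

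**Theorem 6 (Constant Rates).** *Fix $R>0$ and let $d\to\infty$.*

*(a) For fixed $t\ge2$,*
$$
1-D_t(d,R)=\frac{2(t-1)+o(1)}{\log^*d}.
$$

*(b) Fix $\varepsilon\in(0,1)$. Error at most $\varepsilon$ requires $t\ge\frac12(1-\varepsilon-o(1))\log^*d$. Conversely, $t=\lceil\frac12(1-\varepsilon)\log^*d\rceil+1$ alphabets give error at most $\varepsilon+O(2^{-R/4})$.*

*Proof.* See Appendix B. $\square$

**Remark 2.** The lower bound permits layers of block scales, while the matching construction uses none. Up to the error term of Theorem 4, such a layer is therefore never worth more than another outlier precision in the worst case.

The bound also applies to unbiased formats. If $\mathbb E\hat x=x$ and $\mathbb E\|\hat x-x\|^2\le\omega\|x\|^2$, dividing the table by $1+\omega$ gives relative error at most $\omega/(1+\omega)$. For fixed $R$ and $t\ge2$, it follows that $\omega\ge(1-o(1))\log^*d/(2(t-1))$.

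### 4.3 Time Complexity

Scanning the thresholds upward locates an entry of $B_j$ in $O(m-j+1)$ comparisons. The bound on $|B_j|$ shows that these comparisons total $O(d)$. Each other step uses a constant number of operations per entry or per bit of the data vector. Encoding and decoding thus take $O(d)$ arithmetic operations, counting logarithms and exponentials as single operations.

## 5 Comparison with Mask-Encoded Sparsification

We now keep the message of MS unchanged in size and structure. Let $1\le k<d$ and $N=2^b-1$ with $b\ge1$. Exactly $k$ largest entries are retained, with ties broken arbitrarily, and $\tau$ is the smallest of them. MS rounds every other entry down to one of $0,\tau/N,\dots,(N-1)\tau/N$.

**Theorem 7 (Exact Error and Optimal Levels).** *Suppose that the top values are reproduced exactly.*

*(a) The supremum of the relative squared error of MS on $\mathbb R_+^d\setminus\{0\}$ is*
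$$
\frac{d-k}{d-k+kN^2}.
$$

*(b) Among masks whose $N$ levels are fixed multiples of $\tau$, the smallest worst-case relative squared error is*
$$
\tanh^2h,\qquad h=\frac{\operatorname{arcosh}\sqrt{d/k}}{2N}.
$$
*It is attained by rounding to the nearest of the levels*
$$
\tau\sqrt{\frac{k}{d-k}}\;\frac{\sinh((2j-1)h)}{\cosh h},\qquad j=1,\dots,N .
$$

*Proof.* We may assume $\tau>0$, since otherwise the error is zero.

(a) A filtered entry has error at most $\min(x_i,\tau/N)$. The total squared error $E$ therefore satisfies $E\le(d-k)\tau^2/N^2$ and $\|x\|^2\ge k\tau^2+E$. This gives the upper bound. It is approached when $k$ entries equal $1$ and the others increase to $1/N$.

(b) Put $\kappa=\sqrt{k/(d-k)}$. Write a filtered entry as $x_i=\tau\kappa\sinh s$, where $0\le s\le2Nh$. Let $c_j=\sinh((2j-1)h)/\cosh h$.

The function $(\sinh s-c_j)/\cosh s$ is increasing for $s\ge0$. At the endpoints of $[(2j-2)h,2jh]$, it equals $-\tanh h$ and $\tanh h$. Hence
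$$
(x_i-\hat x_i)^2\le(\tau^2\kappa^2+x_i^2)\tanh^2h .
$$
Summing over the $d-k$ filtered entries gives at most $\|x\|^2\tanh^2h$.

Conversely, suppose that some levels guarantee relative squared error $\rho^2$. Take $k$ entries equal to $1$ and all others equal to $\kappa\sinh s$, where $s\in[0,2Nh)$. The squared norm is $k\cosh^2s$, so some level $\kappa c$ satisfies $|\sinh s-c|\le\rho\cosh s$. If $s<s'$ share such a level, then
$$
\tanh\frac{s'-s}{2}=\frac{\sinh s'-\sinh s}{\cosh s'+\cosh s}\le\rho .
$$
The $N$ levels give $N$ sets covering $[0,2Nh)$. One of them has diameter at least $2h$, so $\rho\ge\tanh h$. $\square$

The experiments of [1] use $b=2$ and $k=d/100$. For these parameters, Theorem 7 gives the following values.

| Mask | Levels divided by $\tau$ | Worst-case relative squared error |
|---|---|---|
| MS | $0,\ 1/3,\ 2/3$ | $11/12\approx0.917$ |
| Optimal fixed multiples | $\approx0.046,\ 0.189,\ 0.536$ | $\approx0.213$ |

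These are worst-case guarantees. We have not measured either mask on trained networks.

**Remark 3.** Tuning MS does not make it asymptotically optimal among formats with two alphabets. Suppose that $b,k,f$ are chosen independently of $x$, that top values use an $f$-bit number format containing $1$, and that the error is at most a fixed $\varepsilon<1$.

The output has at most $2^b+2^f$ distinct values. Corollary 5 with $t=1$ then gives $\max(b,f)\ge\log_2\ln d-O_\varepsilon(1)$. The example in Theorem 7(a) gives $k/d=\Omega_\varepsilon(4^{-b})$. Minimizing over $b$, the rate of MS satisfies
$$
b+fk/d\ge\tfrac12\log_2\ln\ln d-O_\varepsilon(1).
$$
Algorithm 1 with two alphabets needs at most $\log_2\ln\ln\ln d+O_\varepsilon(1)$ bits per entry.

## 6 Conclusion

We determined the worst-case error of lookup formats on non-negative feature maps, up to a term exponentially small in the rate. Each additional precision or nested layer of scales protects one doubly exponential band of magnitudes, and a tiered mask attains this limit. MS can be improved both at its published parameters and asymptotically. However, a dimension-free guarantee at a constant rate requires either $\Omega(\log^*d)$ alphabets or an operation outside the model, such as a random rotation.

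## Appendix A: Proof of Theorem 3

We may assume $m\ge t$. Put $L=L_m$ and $u=\psi(L/2^{R+2})$. For $1\le j\le m$, define
$$
\tau_j=\frac{e^{L_j}}{L_j^3},\qquad \Lambda_j=\frac{L_j-7\ln L_j}{2}.
$$
Since $L_j\ge64$, we have
$$
d\ge\tau_1>\dots>\tau_m\ge1,\qquad \frac{L_j}4\le\Lambda_j\le\frac{L_j}2,\qquad e^{2\Lambda_j}=\frac{\tau_j}{L_j^4}. \tag{4}
$$
For $j<m$, we also have $\tau_{j+1}=(\ln L_j)/L_{j+1}^3$ and $L_j\ge4L_{j+1}$.

**Step 1: The hard feature map.** Choose $a$ attaining the maximum in Lemma 2. Draw independent pairs $(J_i,X_i)$ with
$$
\Pr(J_i=j,\ \ln X_i\in ds)=\frac{a_j}{\Lambda_j}e^{-2s}\,ds,\qquad 0\le s\le\Lambda_j,\quad 1\le j\le m.
$$
These events have total probability at most $\sum_ja_j/(2\Lambda_j)<1$. With the remaining probability, set $J_i=X_i=0$. The label $J_i$ is used only in the analysis, and we call the entries with label $j$ band $j$.

Band $j$ has expected energy $a_j$ per coordinate, spread uniformly over $s\in[0,\Lambda_j]$. In particular, $\mathbb E\|X\|^2=d$. It therefore suffices to prove
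$$
\mathbb E\|\hat X-X\|^2\ge d\bigl(V_{m,t}(u)-O(L^{-1/2})\bigr).
$$
Condition on all randomness of the format. The layout is now fixed. The alphabets, symbols and table may still depend on $X$.

**Step 2: A large group is hard for every codebook.** Fix $j$ and a deterministic set $G$ of at least $\tau_j$ coordinates. For $s\in[0,\Lambda_j]$, let
$$
F(s)=\sum_{i\in G}X_i^2\,\mathbf 1\{J_i=j,\ X_i\le e^s\}-\frac{|G|a_js}{\Lambda_j}.
$$
This variable has mean zero and variance at most $|G|\,\mathbb E[X_1^4\mathbf 1\{J_1=j\}]\le|G|e^{2\Lambda_j}$. Define
$$
Z_{j,G}=|F(\Lambda_j)|+4\int_0^{\Lambda_j}|F(s)|\,ds .
$$
By (4),
$$
\mathbb EZ_{j,G}\le(1+4\Lambda_j)e^{\Lambda_j}\sqrt{|G|}\le\frac{3|G|}{L_j}. \tag{5}
$$
Integration by parts and Lemma 1 give $|\int\varphi_C\,dF|\le Z_{j,G}$ for every $C$. Thus, simultaneously for all $M$ and all $C$ with $|C|\le M$,
$$
\sum_{i\in G,\ J_i=j}X_i^2\varphi_C(\ln X_i)\ge|G|a_j\,\psi\!\left(\frac{\Lambda_j}{2M}\right)-Z_{j,G}. \tag{6}
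$$
In particular, $C$ may depend on $X$.

**Step 3: Each alphabet serves at most one band.** In each layer, choose an alphabet of smallest width and call it *primary*. Every group of the layer pays at least this width. The primary width is therefore at most $R$ in layer $0$. It is at most $2Rg_\ell$ in layer $\ell\ge1$, which has at least $d/(2g_\ell)$ groups.

Assign a *scale* to every alphabet except the primary alphabet of layer $0$. The primary alphabet of layer $\ell\ge1$ has scale $g_\ell$. A non-primary alphabet has scale equal to its width.

Call band $j<m$ *served* if some scale lies in $(\tau_{j+1},\tau_j]$. Call band $m$ served if some scale lies in $[0,\tau_m]$. These intervals are disjoint, and there are at most $t-1$ scales. Hence, for every $X$, at most $t-1$ bands are served.

**Step 4: An unserved band has few reconstruction values.** For a given $j$, call a layer $\ell\ge1$ *coarse* if $g_\ell>\tau_j$. Call all other layers, including layer $0$, *fine*. Let $\mathcal G_j$ be the finest coarse partition, or the one-group partition if there is none.

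The partition $\mathcal G_j$ depends only on the layout, and its groups have at least $\tau_j$ coordinates. By nesting, the symbol from each coarse layer is constant on every $G\in\mathcal G_j$.

Now suppose that band $j$ is unserved. Call a non-primary alphabet of a fine layer *wide* if its width exceeds $\tau_j$. Call a coordinate *exceptional* if one of its groups uses a wide alphabet. There are two cases.

*Case $j=m$.* No scale is at most $\tau_m$. Thus layer $0$ is the only fine layer, and all its non-primary alphabets are wide. On each $G\in\mathcal G_m$, the non-exceptional coordinates take at most $M_m=2^R$ reconstruction values.

*Case $j<m$.* Every fine layer $\ell\ge1$ has $g_\ell\le\tau_{j+1}$. In the fine layers, primary alphabets have width at most $2R\tau_{j+1}$, and the other alphabets that are not wide have width at most $\tau_{j+1}$. All these widths are at most $2L\tau_{j+1}$.

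A sum of alphabet sizes is at most the product of twice those sizes. Using $t\le L\le L_{j+1}$, the number of possible tuples of fine symbols at a non-exceptional coordinate is therefore at most
$$
2^{t(1+2L\tau_{j+1})}\le2^{3L^2\tau_{j+1}}\le2^{3(\ln L_j)/L_{j+1}}\le\sqrt{L_j}.
$$
On each $G\in\mathcal G_j$, these coordinates take at most $M_j=\sqrt{L_j}$ reconstruction values.

In both cases, the budget allows at most $Rd/\tau_j$ uses of wide alphabets. Each use affects at most $L_j$ coordinates: one when $j=m$, and at most $2\tau_{j+1}$ otherwise. By (4), the exceptional coordinates of band $j$ have total energy at most
$$
\frac{Rd}{\tau_j}\,L_j\,e^{2\Lambda_j}\le\frac d{L_j^2}. \tag{7}
$$

**Step 5: Summing the errors.** In each $G\in\mathcal G_j$, apply (6) to the set of reconstruction values of the non-exceptional coordinates. Then remove the exceptional terms using (7) and $\varphi_C\le1$. Every unserved band satisfies
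$$
\sum_{i:J_i=j}(X_i-\hat X_i)^2\ge da_j\,\psi\!\left(\frac{\Lambda_j}{2M_j}\right)-\frac d{L_j^2}-\sum_{G\in\mathcal G_j}Z_{j,G}.
$$
By (1) and (4), the factor $\psi(\Lambda_j/2M_j)$ is at least $1-8L_j^{-1/2}$ for $j<m$. For $j=m$, it is at least $u-O((\ln L)/L)$.

At most $t-1$ bands are served. By the choice of $a$, the unserved terms of $(a_1,\dots,a_{m-1},ua_m)$ sum to at least $V_{m,t}(u)$. Consequently, for every outcome,
$$
\|\hat X-X\|^2\ge dV_{m,t}(u)-d\sum_{j=1}^mO(L_j^{-1/2})-\sum_{j=1}^m\sum_{G\in\mathcal G_j}Z_{j,G}.
$$
The last sum runs over partitions that do not depend on $X$, so (5) applies to each term. Taking expectations and using $\sum_jL_j^{-1/2}\le2L^{-1/2}$ proves the theorem. $\square$

## Appendix B: Proof of Theorem 6

Put $n=\log^*d$. If $3\le T\le\ln d$ and $m$ is the last index with $L_m\ge T$, then
$$
2m\le n\le2m+1+\log^*T. \tag{8}
$$
Indeed, the $(2m-1)$-fold logarithm of $d$ exceeds $1$, and the $(2m+1)$-fold logarithm is below $T$.

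**Lower bounds on the error.** Take $T=n^4$, so that $m=(\frac12-o(1))n$. For large $d$ and $t\le m$, Theorem 3 and the first term of (3) give
$$
1-D_t(d,R)\le\frac{t-1}{m-1}+O(n^{-2}).
$$
For $t>m$, this inequality is trivial. It proves one direction of (a) and the necessity in (b).

**Sufficiency in (b).** By (8), the index in Theorem 4 is at most $n/2$ once $2^{R/2}\ge3$. Lemma 2 then gives $V_{m,t}\le\varepsilon$ for the stated $t$. For smaller $R$, the claim is absorbed in the error term.

**Construction for (a).** Normalize $\|x\|^2=d$. Take $T=\ln n$ and $\delta=1/n$, and define $\theta_j$ and $B_j$ as in Section 4.1 using these values of $m$ and $\delta$. Then $\theta_{m+1}<n^2$. Let $a$ be the fraction of the energy in entries with $x_i^2\le\theta_{m+1}$.

Suppose first that $a\le n^{-1/2}$. Encode the $t-1$ bands of largest energy by step 3 of Algorithm 1, and set all other entries to zero. The retained fraction is at least
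$$
(1-a)(1-T^{-2})\frac{t-1}{m}\ge\frac{2(t-1)-o(1)}{n}.
$$
The data vector has at most $5\delta d=o(d)$ bits. At most $\delta d$ entries are marked, so their positions can also be specified with $o(d)$ bits.

Suppose instead that $a>n^{-1/2}$. Entries with $x_i^2\le a/2$ hold at most an $a/2$ fraction of the energy. Hence those with $a/2<x_i^2\le n^2$ hold at least $a/2$. This range is covered by $O(\ln n)$ intervals of the form $v\le x_i<2v$. One of them holds an $\Omega(a/\ln n)$ fraction of the energy.

Mark the $\lfloor d/\ln n\rfloor$ largest entries of that interval, or all of them if there are fewer. Decode marked entries as $v$ and all others as zero. A marked entry has squared error at most $x_i^2/4$, so the retained fraction is $\Omega(n^{-1/2}/\ln^2n)$. For large $d$, this exceeds $2(t-1)/n$. This code uses two alphabets, and its positions take $o(d)$ bits.

Both cases meet the budget $Rd$ for all sufficiently large $d$, which completes the proof. $\square$
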